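\documentclass{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}
\title{A Priced-Penalty ADMM for Hard Subanalytic Multi-convex Constraints: Nash Limit Points without Inner Semicontinuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Block methods for problems with coupled multi-convex constraints are known to accumulate at Nash points when the feasible sections are inner semicontinuous or a constraint qualification holds. Both conditions already fail for the sign constraint $x_1x_2\ge0$. We remove them for all finite subanalytic multi-convex constraints, given a feasible starting point and a bounded-below, coercive problem. Our variant of the Alternating Direction Method of Multipliers (ADMM) requires exact solutions of strongly convex block subproblems only. Each block may lower the penalty weight if it pays a price. Every limit point of the outputs is a Nash point of the hard-constrained problem. For smooth constraints, a continuous residual whose zeros are Nash points falls below $\eps$ after $O(\eps^{-3}\log(1/\eps))$ subproblems. If the objective is also subanalytic and the weights may grow fast enough, the whole sequence converges. Nonsmooth constraints, and nonsmooth coupled objectives in the last result, are handled by local averaging. For convex learning with sign constraints on any network, the limit points are local minimizers.
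\end{abstract}

\section{Introduction}
The Alternating Direction Method of Multipliers (ADMM) replaces one large problem by a sequence of small ones \cite{boyd}. This suits multi-convex objectives, which are convex in each block of variables, because every small problem is then convex. Wang and Zhao \cite{wz} studied ADMM for
\[
\min\nolimits_{x,z}\ f(x_1,\dots,x_n)+h(z)\quad s.t.\quad \sum\nolimits_{i=1}^nA_ix_i=z,
\]
where $f$ is multi-convex and possibly nonsmooth, and $h$ is convex and smooth. They gave conditions under which its limit points are Nash points, meaning that no single block can improve the objective.

Their applications, however, also have multi-convex \emph{constraints}. Weakly-constrained multi-task learning and learning on signed networks both prescribe the sign of a product of two weights, and bilinear matrix inequalities are among their motivating examples. In \cite{wz} the sign constraints are replaced by penalties, so the guarantee concerns a different problem.

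There is a real obstacle behind this replacement. The feasible set of one block can jump when another block reaches a limit, and this destroys the usual convergence argument. Earlier analyses of block methods exclude such jumps by assuming inner semicontinuity \cite{fps,ntx,xy}. Without it, \emph{every} sequence of feasible block moves can miss the Nash points. Sending a penalty weight to infinity does not by itself help either (Proposition~\ref{prop:obs}).

We overcome the obstacle by letting each block choose the penalty weight $\lambda$ along with its own variable, at a price $\lambda^{-1/q}$. A block can then buy its way past a constraint that is about to disappear. The price forces the weight back up afterwards. Our results assume a feasible starting point, a bounded-below and coercive problem, and exact subproblem solutions. They are as follows.
\begin{itemize}
\item For every finite multi-convex $f$ and all finite subanalytic multi-convex constraints, every limit point of the outputs is a Nash point of the hard-constrained problem. No inner semicontinuity, constraint qualification, rank condition or knowledge of a \L{}ojasiewicz exponent is needed. Nonsmooth constraints require subproblems built from locally averaged functions.
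\item For smooth constraints, a continuous residual whose zeros are Nash points falls below $\eps$ after $O(\eps^{-3}\log(1/\eps))$ convex subproblems. The exponent depends neither on the dimension nor on the degeneracy of the constraints.
\item If the objective is also subanalytic, a faster growth of the weights gives a convergent sequence of finite length. With averaging, this holds even when the objective and the constraints are both nonsmooth and coupled.
\item For both applications of \cite{wz}, with differentiable convex losses and separable convex regularizers, the limit points are local minimizers under the hard sign constraints.
\end{itemize}

Section~\ref{sec:rel} discusses earlier work. Section~\ref{sec:admm} presents the method and its guarantees, and Section~\ref{sec:app} applies them. Section~\ref{sec:con} concludes. The proofs are in the appendix.

\section{Related Work}\label{sec:rel}
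\textbf{Multi-convex problems with coupled constraints:} Xu and Yin \cite{xy} obtain Nash limit points for block coordinate descent when the feasible sections vary continuously. Facchinei et al.\ \cite{fps} use inner semicontinuity for generalized potential games. Nie et al.\ \cite{ntx} use it for polynomial games, and give an example in which a Gauss--Seidel limit is not an equilibrium. A related loss of stationarity in the limit occurs in low-rank optimization \cite{lkb}. Projected gradient descent avoids it \cite{ow}, but projection is NP-hard for the sets considered here. We know of no earlier method based on convex block subproblems that yields Nash limit points for all polynomial multi-convex constraints.

\noindent\textbf{Convergence analysis of nonconvex ADMM:} Linear constraints are treated in \cite{lp,wz,wyz}. Nonlinear equality constraints are treated in \cite{ggc,hp}, under a range condition on a linear block. Whole-sequence results usually rest on the Kurdyka--\L{}ojasiewicz scheme \cite{abs}. Its bound on a subgradient by the step length is unavailable under nonsmooth coupling. Without tameness, block descent can fail to converge even on smooth convex functions \cite{bp}. Lai and Song \cite{ls} prove convergence of suitable subgradient sequences for Lipschitz tame objectives without coupled constraints.

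\noindent\textbf{Exact penalties and tame geometry:} Warga \cite{warga} and Dedieu \cite{dedieu} showed that a fractional power of an analytic or subanalytic constraint violation is an exact penalty for minimizers. Huyer and Neumaier \cite{hn} treat the penalty parameter as a variable with a cost of its own. Our merit function combines these two ideas. What we add is exactness for the points that convex block steps can compute, and the resulting convergence theory. The linear cost of moving comes from Ekeland's principle and dry-friction methods \cite{aa}. Lemma~\ref{lem:values} adapts Kurdyka's curve argument \cite{kurdyka} to a family of penalty functions. Related results on limits of gradients of definable families are due to Schechtman \cite{sch}.

\section{ADMM under Hard Multi-convex Constraints}\label{sec:admm}
\subsection{Preliminaries}
Write $x=(x_1,\dots,x_n)\in\R^p$, and let $(u,x_{-i})$ denote $x$ with its $i$-th block replaced by $u$. A function is \emph{multi-convex} if it is convex in each block. Finite multi-convex functions are locally Lipschitz \cite{dac}. The \emph{sections} of a set $X\subset\R^p$ are $X_i(x)=\{u:(u,x_{-i})\in X\}$.

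\begin{definition}[Nash Point]
A point $x^*\in X$ is a Nash point of $\Phi$ on $X$ if $\Phi(x^*)\le\Phi(u,x^*_{-i})$ for every $i$ and every $u\in X_i(x^*)$.
\end{definition}

\begin{definition}[Inner Semicontinuity]
The sections of $X$ are inner semicontinuous if, whenever $x^k\to x$ in $X$, each $u\in X_i(x)$ is a limit of points $u^k\in X_i(x^k)$.
\end{definition}

The next proposition shows what can go wrong without this property. Part (b) is a familiar phenomenon for complementarity constraints \cite{scholtes}.

\begin{proposition}[Two Obstructions]\label{prop:obs}
(a) Let $\Phi=(x_1+1)^2+(x_2+1)^2$ and
\[
X=\{x\in\R^2:\ x_2\ge0,\ \ x_1\le2x_2,\ \ x_2(x_2-2x_1)\le0\}.
\]
The only Nash point is $(-1,0)$. Every sequence in $X$ that starts with $x_2>0$ and changes one coordinate at a time stays at distance at least $1$ from it.

(b) Let $\Phi=(x_1-1)^2+(x_2+1)^2$ and $X=\{x_1x_2\ge0\}$. There are Nash points of $\Phi+\lambda(-x_1x_2)_+^2$ on $\R^2$ that converge, as $\lambda\to\infty$, to a point of $X$ that is not a Nash point of $\Phi$ on $X$.
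\end{proposition}

Our regularity assumption is \emph{subanalyticity} \cite{vdm}. The continuous subanalytic functions on $\R^p$ include all continuous semialgebraic functions and all real analytic functions. They are closed under sums, products, maxima and composition.

\subsection{The priced-penalty ADMM algorithm}
We study the following problem, where $Ax=\sum_iA_ix_i$.
\begin{problem}\label{prob}
\[
\min\nolimits_{x,z}\ f(x)+h(z)\quad s.t.\quad Ax-z=0,\quad v(x)=0.
\]
\end{problem}
Here $f:\R^p\to\R$ and $v:\R^p\to[0,\infty)$ are multi-convex. Finite multi-convex inequalities $l_s(x)\le0$, $s=1,\dots,m$, are encoded by $v=\sum_s(l_s)_+^2$. Put
\[
\Phi(x)=f(x)+h(Ax),\qquad X=\{x:v(x)=0\}.
\]
A Nash point of Problem~\ref{prob} means a Nash point of $\Phi$ on $X$. Thus $z$ follows the deviating block. This is stronger than the notion in \cite{wz}, which holds $z$ fixed.

\begin{assumption}[Standing Conditions]\label{a1}
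The function $h$ is convex and has an $H$-Lipschitz gradient. The function $\Phi$ is bounded below, $\Phi+v$ is coercive, and a point $x^0\in X$ is given.
\end{assumption}
\begin{assumption}[Subanalytic Constraints]\label{a2}
The function $v$ is subanalytic.
\end{assumption}

The method works in phases $j=1,2,\dots$. Its inputs are $\rho>2H$ and a nondecreasing sequence of positive integers $b_j$. It maintains an integer $q\ge2$ and sets
\[
\eps_j=2^{-j},\quad \mu_j=2^{-q-jb_j},\quad \delta_j=\mu_j^{\,q+b_j},\quad
\Lambda_j=\{2^q,2^{q+1},\dots,1/\mu_j\}.
\]
For a function $g$, let $g^\delta(x)$ be the average of $g$ over the cube $x+[-\delta,\delta]^p$. The method is run in one of two modes.
\begin{itemize}
\item \emph{Plain mode:} $f_j=f$, $v_j=v$ and $\kappa_j=1$. This mode requires $v$ to have a locally Lipschitz gradient. The function $f$ may be nonsmooth.
\item \emph{Averaged mode:} $f_j=f^{\delta_j}$, $v_j=v^{\delta_j}$ and $\kappa_j=\delta_j$. This mode requires no smoothness of $f$ or $v$.
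\end{itemize}
In both modes let $\eta_j=\eps_j^2\mu_j\kappa_j$. The merit function is the augmented Lagrangian plus a penalty and its price:
\begin{equation}\label{eq:merit}
\begin{split}
M_j(x,z,y,\lambda)={}&f_j(x)+h(z)+y^T(Ax-z)+\tfrac\rho2\|Ax-z\|^2\\
&+\lambda v_j(x)+\lambda^{-1/q}.
\end{split}
\end{equation}
Block $i$ updates its variable and the weight together:
\begin{equation}\label{eq:block}
\begin{split}
(x_i,\lambda)\leftarrow\operatorname*{arg\,min}_{u,\ \lambda'\in\Lambda_j}\ \big\{&M_j((u,x_{-i}),z,y,\lambda')+\eps_j\|u-x_i\|\\
&+\tfrac12\|u-x_i\|^2+\eta_j\mathbf 1_{\lambda'\ne\lambda}\big\}.
\end{split}
\end{equation}
For each $\lambda'$ this is a strongly convex problem in $u$. So \eqref{eq:block} amounts to solving $jb_j+1$ independent convex problems and keeping a best one.

\begin{algorithm}
\caption{The priced-penalty ADMM for Problem~\ref{prob}}\label{alg}
\begin{algorithmic}[1]
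\STATE $q\leftarrow2$.
\STATE $x\leftarrow x^0$, $z\leftarrow Ax^0$, $y\leftarrow\nabla h(z)$, $\lambda\leftarrow1/\mu_1$.
\FOR{$j=1,2,\dots$}
\REPEAT
\STATE Update $(x_i,\lambda)$ by \eqref{eq:block} for $i=1,\dots,n$ in turn.
\STATE $z\leftarrow\arg\min_{z'}M_j(x,z',y,\lambda)$, and then $y\leftarrow y+\rho(Ax-z)$.
\UNTIL{Lines 5--6 have lowered $M_j$ by less than $\eta_j$}
\STATE If $\lambda<1/\mu_j$, set $q\leftarrow q+1$ and restart from Line 2.
\STATE Output $(x^j,z^j)\leftarrow(x,z)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We call Lines 5--6 of Algorithm~\ref{alg} a \emph{sweep}, and the computation for one value of $q$ a \emph{run}. Line 6 is the usual ADMM update. Within a phase the weight may fall and rise. Line 8 checks that it has finished at its largest value. If it has not, low weights were too cheap, and their price is raised.

\subsection{Convergence Analysis}
Assumptions~\ref{a1} and~\ref{a2} hold throughout, except in Theorem~\ref{thm:free}. The \emph{data} are $f,h,A,v,x^0,\rho$ and the mode. The first two lemmas follow the descent argument of \cite{wz}.

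\begin{lemma}[Merit Descent]\label{lem:descent}
Suppose a sweep of phase $j$ moves $(x^-,z^-)$ to $(x,z)$ and changes the weight $N$ times. Then it lowers $M_j$ by at least
\[
\eps_j\|x-x^-\|+\tfrac12\|x-x^-\|^2+\tfrac\rho4\|z-z^-\|^2+N\eta_j.
\]
Moreover, $M_{j+1}\le M_j$ everywhere.
\end{lemma}

\begin{lemma}[Merit Bound]\label{lem:bound}
There are a closed ball $K$ and a number $\Delta$, depending only on the data, with the following properties. At the start of a run and after every block update or sweep,
\[
x\in K,\qquad \lambda v_j(x)\le\Delta,\qquad 0\le M_j-\inf\Phi\le\Delta.
\]
The first $j$ phases of a run use at most $j+\Delta/\eta_j$ sweeps.
\end{lemma}

The third lemma says that the price eventually enforces the constraints.

\begin{lemma}[Finitely Many Restarts]\label{lem:top}
There is an integer $q_0\ge2$, depending only on the data, such that a run with $q\ge q_0$ is never restarted.
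\end{lemma}

So there is a last run, with $q\le q_0$, and it produces infinitely many outputs. All limits below refer to this run.

\begin{theorem}[Residual and Objective Convergence]\label{thm:res}
As $j\to\infty$, we have $Ax^j-z^j\to0$ and $v(x^j)\to0$, and $\Phi(x^j)$ converges. The least value of $\|x-x^-\|^2+\|z-z^-\|^2$ among the first $k$ sweeps is $o(1/k)$.
\end{theorem}

\begin{theorem}[Nash Limit Points]\label{thm:nash}
Under Assumptions~\ref{a1} and~\ref{a2}, the outputs $x^j$ are bounded, and each of their limit points is a Nash point of Problem~\ref{prob}.
\end{theorem}

A rate needs a suitable measure of progress. The largest gain from a feasible block move is not one: in Proposition~\ref{prop:obs}(a) it tends to zero as the wedge approaches the origin, which is not a Nash point. We use a residual that also sees slightly infeasible moves. Let $\tau=1+\rho\|A\|^2$ and
\[
\varphi(t)=\inf\{2^rt+2^{-r/q_0}:\ r\in\mathbb N,\ r\ge q_0\}\qquad(t\ge0).
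\]
Define
\[
R(x)=v(x)+\max_i\max_{\|u-x_i\|\le1}\Big[\Phi(x)-\Phi(u,x_{-i})-\varphi(v(u,x_{-i}))-\tfrac\tau2\|u-x_i\|^2\Big]_+ .
\]

\begin{theorem}[Convergence Rate]\label{thm:rate}
The function $R$ is continuous, and its zeros are Nash points of Problem~\ref{prob}. Every output of phase $j$, in any run, satisfies $R(x^j)\le C2^{-j}$, where $C$ depends only on the data. In plain mode with $b_j\equiv1$, an output with $R\le\eps$ is produced after $O(\eps^{-3}\log(1/\eps))$ convex subproblems, restarts included.
\end{theorem}

So far $f$ and $h$ need not be subanalytic. If they are, the iterates themselves converge.

\begin{theorem}[Convergence of the Whole Sequence]\label{thm:whole}
Suppose that $f$ and $h$ are also subanalytic. In plain mode, suppose further that $f(x)=g(x)+\sum_ir_i(x_i)$, where $\nabla g$ is locally Lipschitz and each $r_i$ is convex. There is a number $\bar b$, depending only on the data, with the following properties.

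(a) If $b_j\ge\bar b$ for all large $j$, the sequence $x^{[k]}$ of points produced by the sweeps has finite length and converges to a Nash point $x^*$ of Problem~\ref{prob}. Also $z\to Ax^*$ and $y\to\nabla h(Ax^*)$. In particular, this holds for $b_j=j$.

(b) If $b_j\equiv b\ge\bar b$, then $\|x^{[k]}-x^*\|=O(k^{-\nu})$ for some $\nu>0$.
\end{theorem}

Finally, convex block subproblems reach Nash points even without Assumption~\ref{a2}, through a different scheme and an iterated limit. Let $P_m=\Phi+mv$ and $S_0=\{x^0\}$. In round $k\ge1$, choose for each $1\le m\le k$ a minimizer $x^{k,m}$ of $P_m$ over the finite set $S_{k-1}$. For every $i$ and all $1\le m'\le m\le k$, minimize $P_{m'}$ over block $i$, with the other blocks taken from $x^{k,m}$. Add the resulting points to $S_{k-1}$ to form $S_k$.

\begin{theorem}[Arbitrary Multi-convex Constraints]\label{thm:free}
Let Assumption~\ref{a1} hold. The points $x^{k,m}$ lie in a compact set. If $\bar x^m$ is any limit point of $(x^{k,m})_k$, then every limit point of $(\bar x^m)_m$ is a Nash point of Problem~\ref{prob}.
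\end{theorem}
This theorem gives no rate, and no rule for choosing $m$ as a function of $k$.

\section{Applications}\label{sec:app}
\subsection{Multi-task and Signed-Network Learning with Hard Constraints}
Let $\mathcal E$ be the edge set of a graph on the coordinates of $\beta\in\R^p$, with signs $\sigma_{st}\in\{-1,1\}$. Consider
\begin{equation}\label{eq:sign}
\min\nolimits_\beta\ \ell(\beta)+\sum\nolimits_sr_s(\beta_s)\quad s.t.\quad\sigma_{st}\beta_s\beta_t\ge0\quad(\{s,t\}\in\mathcal E).
\end{equation}
This is the signed-network model of \cite{wz}. Their weakly-constrained multi-task model is the case where positive edges join the weights of the same feature in consecutive tasks.

Choose blocks that contain no edge, such as single coordinates or whole tasks. Then $v=\sum_{\mathcal E}(-\sigma_{st}\beta_s\beta_t)_+^2$ is multi-convex and semialgebraic, and it has a locally Lipschitz gradient. Take $f$ to be the objective of \eqref{eq:sign}, $h=0$ and $A=I$.

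\begin{corollary}\label{cor}
Let $\ell$ be convex and differentiable, let each $r_s$ be finite and convex, and let the objective be coercive. Run Algorithm~\ref{alg} in plain mode from $\beta=0$. Every limit point of its outputs is a local minimizer of \eqref{eq:sign}. If, in addition, $\nabla\ell$ is locally Lipschitz, $\ell$ and the $r_s$ are subanalytic, and $b_j=j$, the whole sequence converges.
\end{corollary}

The corollary covers square and logistic losses with $\ell_1$ or ridge regularization. The method never projects onto the feasible set, which is NP-hard on general networks. Indeed, when all signs are negative, the positive coordinates of a feasible point form an independent set. The squared distance from the all-ones vector to the feasible set is then $p$ minus the independence number.

\subsection{Bilinear Matrix Inequalities}
Let $B$ be affine in each block, and let $\mathcal K$ be a closed convex semialgebraic set. The constraint $B(x)\in\mathcal K$ is encoded by $v(x)=\dist(B(x),\mathcal K)^2$. This function is multi-convex and semialgebraic, with a locally Lipschitz gradient, so plain mode applies. The negative semidefinite cone gives a bilinear matrix inequality, and $\mathcal K=\{0\}$ gives multi-affine equations. Under Assumption~\ref{a1}, Theorems~\ref{thm:nash} and~\ref{thm:rate} hold for these constraints without strict feasibility of any section.

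\section{Conclusions}\label{sec:con}
Under Assumption~\ref{a1}, hard subanalytic multi-convex constraints need no qualification for a block method to accumulate at Nash points. It suffices to let the blocks lower the penalty weight at a price, after averaging if the constraints are nonsmooth. The results are theoretical, and we report no experiments. Averaged mode assumes exact integrals, the constants can be large, and the exponents are not claimed to be optimal.

\appendix
\section{Preliminary Lemmas}
We write $\partial$ for the Clarke subdifferential. \emph{Definable} means globally subanalytic. The restriction of a locally Lipschitz subanalytic function to a closed ball is definable, and so is the graph of its subdifferential over that ball. We use the following published facts.
\begin{description}
\item[(F1)] Let $S$ be compact and definable. Let $g:S\to[0,\infty)$ be continuous and definable, with zero set $Z\ne\emptyset$. Then $\dist(w,Z)\le Cg(w)^\omega$ on $S$, for some $C$ and $\omega\in(0,1]$ \cite{vdm}.
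\item[(F2)] Let $v$ be locally Lipschitz and subanalytic, and let $K$ be a closed ball. There are $c,\bar v>0$ and $\alpha\in[1/2,1)$ such that $\|\zeta\|\ge c\,v(x)^\alpha$ whenever $x\in K$, $0<v(x)\le\bar v$ and $\zeta\in\partial v(x)$ \cite{bdls}.
\item[(F3)] Let $g$ be locally Lipschitz and subanalytic, and let $x(t)$ be a $C^1$ curve. For almost every $t$, $(g\circ x)'(t)=\xi^Tx'(t)$ for all $\xi\in\partial g(x(t))$ \cite{bdls,ddkl}.
\item[(F4)] A definable family of nonempty sets has a definable selection. In a definable family of functions of one variable, each function is $C^1$ and monotone on the pieces of a partition of uniformly bounded size. A positive definable function on $(0,1)$ is asymptotic at $0$ to $ct^\omega$, with $c>0$ and $\omega$ rational. For a definable $T\subset\R\times\R^d$, the fiber of $\overline T$ over $t$ is the closure of the fiber of $T$ for all but finitely many $t$ \cite{vdd,vdm}.
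\end{description}
Let $\partial_\delta g(x)$ be the convex hull of the sets $\partial g(x')$ with $\|x'-x\|_\infty\le\delta$. This is Goldstein's subdifferential for the maximum norm.

\begin{lemma}\label{lem:avg}
Let $g$ be finite and multi-convex, let $K$ be a closed ball, and let $0<\delta'\le\delta\le1$. Then $g^\delta$ is multi-convex and $C^1$, $g\le g^{\delta'}\le g^\delta$, and $\nabla g^\delta(x)\in\partial_\delta g(x)$. On $K$, we have $g^\delta\le g+C\delta$, the function $g^\delta$ is $C$-Lipschitz, and $\nabla g^\delta$ is $(C/\delta)$-Lipschitz. The constant $C$ does not depend on $\delta$.
\end{lemma}
\begin{proof}
An average of translates of $g$ is multi-convex. The average of a convex function of one variable over a centered interval is nondecreasing in the radius. Changing the radii one coordinate at a time gives $g\le g^{\delta'}\le g^\delta$.

Since $g$ is locally Lipschitz, $\nabla g^\delta(x)$ is the average of $\nabla g$ over the cube. It therefore lies in the compact convex set $\partial_\delta g(x)$. Local Lipschitz continuity gives the first two bounds on $K$. The last bound holds because the cubes around $x$ and $x'$ have a symmetric difference of relative volume at most $C\|x-x'\|/\delta$. \qed
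\end{proof}

\begin{lemma}\label{lem:near}
Let $g$ and $v$ be locally Lipschitz and subanalytic, and let $K$ be a closed ball. There are $C$ and $\omega>0$ with the following property. For $x\in K$, $\delta\in[0,1]$, $\xi\in\partial_\delta g(x)$ and $\zeta\in\partial_\delta v(x)$, there exist $x'\in K$, $\xi'\in\partial g(x')$ and $\zeta'\in\partial v(x')$ with
\[
\|x-x'\|+\|\xi-\xi'\|+\|\zeta-\zeta'\|\le C\delta^\omega .
\]
\end{lemma}
\begin{proof}
The Clarke subdifferential is locally bounded and has a closed graph. By Carath\'eodory's theorem, the tuples $(x,\xi,\zeta,\delta)$ in the statement form a compact definable set. Apply (F1) to the coordinate function $\delta$ on this set. \qed
\end{proof}

The next lemma locates the almost critical values of all penalty functions at once. What matters is that the exponent of $e$ exceeds $1$. Put
\[
E(x,\mu)=\Phi(x)+\frac{v(x)}\mu,\qquad
e(x,\mu)=\dist\Big(0,\ \partial f(x)+A^T\nabla h(Ax)+\frac{\partial v(x)}\mu\Big).
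\]

\begin{lemma}\label{lem:values}
Let $f,h,v$ be subanalytic, let $K$ be a closed ball, and let $I$ be a compact interval. There are a finite nonempty set $\mathcal C\subset\R$, a number $\gamma\in(0,1]$ and a constant $C$ such that
\[
\dist(E(x,\mu),\mathcal C)\le C\big(e(x,\mu)^{1+\gamma}+\mu^\gamma\big)
\]
whenever $x\in K$, $0<\mu\le1$ and $E(x,\mu)\in I$.
\end{lemma}
\begin{proof}
For $t\in I$, let
\[
s_\mu(t)=\min\big(\{1\}\cup\{e(x,\mu):x\in K,\ E(x,\mu)=t\}\big).
\]
The minimum exists because $e(\cdot,\mu)$ is lower semicontinuous.

\emph{Step 1: a bound uniform in $\mu$.} Where $s_\mu(t)<1$, select a minimizer $x_\mu(t)$ definably in $(t,\mu)$. By (F4), each coordinate of $x_\mu$ is $C^1$ and monotone on a uniformly bounded number of pieces. Since $x_\mu(t)\in K$, the integral $\int\|x_\mu'(t)\|\,dt$ is bounded independently of $\mu$. Differentiating $E(x_\mu(t),\mu)=t$ with (F3) gives $1\le s_\mu(t)\|x'_\mu(t)\|$ for almost every such $t$. Hence
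\begin{equation}\label{eq:int}
\int_I\frac{dt}{s_\mu(t)}\le C\qquad(0<\mu\le1).
\end{equation}

\emph{Step 2: the limit $\mu\to0$.} Let
\[
T=\{(t,a,\mu):\ t\in I,\ 0<\mu\le1,\ s_\mu(t)\le a\le1\},
\]
and let $s(t)=\min\{a:(t,a,0)\in\overline T\}$. The function $s:I\to[0,1]$ is definable and lower semicontinuous. By the last statement of (F4), $s(t)=\liminf_{\mu\to0}s_\mu(t)$ for all but finitely many $t$. This lower limit is a limit, by piecewise monotonicity in $\mu$. Fatou's lemma and \eqref{eq:int} give $\int_Idt/s(t)<\infty$.

The zero set of $s$ is thus definable and null, hence finite. On either side of a zero $t_0$, $s(t)$ is asymptotic to $c|t-t_0|^\omega$, and integrability forces $\omega<1$. Away from its zeros, $s$ is bounded below by a positive constant, by lower semicontinuity. Let $\mathcal C$ be the zero set, with one point added if it is empty. For some $\gamma\in(0,1]$ we obtain
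\begin{equation}\label{eq:s}
\dist(t,\mathcal C)\le Cs(t)^{1+\gamma}\qquad(t\in I).
\end{equation}

\emph{Step 3: return to $\mu>0$.} Let $t=E(x,\mu)$ and $a=e(x,\mu)$. If $a>1$, the claim holds for large $C$ because $I$ is bounded. Otherwise $(t,a,\mu)\in T$. Apply (F1) to the coordinate $\mu$ on $\overline T$, and decrease $\gamma$ if necessary. This gives a point $(t',a',0)\in\overline T$ within $C\mu^\gamma$ of $(t,a,\mu)$. Since $s(t')\le a'$, \eqref{eq:s} yields
\[
\dist(t,\mathcal C)\le C\mu^\gamma+C(a+C\mu^\gamma)^{1+\gamma},
\]
and the claim follows. \qed
\end{proof}

\section{Proofs of Lemmas \ref{lem:descent}--\ref{lem:top}}
From now on, $C$ denotes constants that depend only on the data, and not on $q$, $j$ or $(b_j)$. We often omit the index $j$ from the parameters. They satisfy
\[
\mu\le\eps\le1,\qquad \delta\le\mu^q\le\mu^2,\qquad \eta\le\eps^2\mu,\qquad 2^q\le\lambda\le1/\mu .
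\]

\begin{proof}[of Lemma~\ref{lem:descent}]
Compare the minimizer in \eqref{eq:block} with the current pair $(x_i,\lambda)$, and sum over $i$. This gives all the terms except the one in $z$.

Optimality in Line 6 gives $y=\nabla h(z)$ after every sweep, and this also holds initially. The $z$-problem is $\rho$-strongly convex, so its update lowers $M_j$ by at least $\frac\rho2\|z-z^-\|^2$. The $y$-update raises $M_j$ by
\[
\|y-y^-\|^2/\rho\le(H^2/\rho)\|z-z^-\|^2\le\tfrac\rho4\|z-z^-\|^2 .
\]
Finally, $f_{j+1}\le f_j$ and $v_{j+1}\le v_j$ by Lemma~\ref{lem:avg}. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:bound}]
When $y=\nabla h(z)$, smoothness and convexity of $h$ give, for every $x$,
\begin{equation}\label{eq:sand}
h(Ax)\le h(z)+y^T(Ax-z)+\tfrac\rho2\|Ax-z\|^2\le h(Ax)+\tfrac\rho2\|Ax-z\|^2 .
\end{equation}
Since $f_j\ge f$ and $v_j\ge v$, it follows that
\begin{equation}\label{eq:low}
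M_j\ge\Phi(x)+\lambda v_j(x)+\lambda^{-1/q}\ge\Phi(x)+v(x).
\end{equation}
The initial merit is at most $\Phi(x^0)+C\delta_1+C\delta_1/\mu_1+1$, because $v(x^0)=0$. This is at most $\inf\Phi+\Delta$ for some $\Delta$ depending only on the data. The merit does not increase across a block update, a sweep or a change of phase. So \eqref{eq:low} and coercivity give the bounds.

In the first $j$ phases, every sweep except the last of its phase lowers the merit by at least $\eta_j$. This gives the count. \qed
\end{proof}

We next record what holds when a phase ends. Suppose the last sweep of phase $j$ starts at $(x^-,z^-,y^-)$ and ends at $(x,z,y,\lambda)$. Let $x^{(i)}=(x_1,\dots,x_i,x^-_{i+1},\dots,x^-_n)$.

\begin{lemma}\label{lem:end}
The weight does not change during this sweep, and the following hold.

(a) $\|x-x^-\|\le\eps\mu\kappa$, $\|Ax-z\|^2\le C\eta$, and $\|Ax^{(i)}-z^-\|\le C\eps$ for each $i$.

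(b) For each $i$ there is a subgradient $s_i$ of $f_j(\cdot,x^{(i)}_{-i})$ at $x_i$ with
\[
\|s_i+A_i^T\nabla h(Ax)+\lambda\nabla_iv_j(x)\|\le C\eps .
\]

(c) $\lambda v_j(x)+\lambda^{-1/q}\le\lambda'v_j(x)+(\lambda')^{-1/q}+\eta$ for every $\lambda'\in\Lambda_j$.
\end{lemma}
\begin{proof}
The sweep lowers the merit by less than $\eta$. By Lemma~\ref{lem:descent}, the weight does not change, $\|x-x^-\|\le\eta/\eps$, and $\|z-z^-\|^2\le4\eta/\rho$. Also $\|Ax-z\|=\|y-y^-\|/\rho\le\|z-z^-\|/2$. Since $\sqrt\eta\le\eps$, this proves (a).

Optimality in \eqref{eq:block} gives a subgradient $s_i$ with
\[
\big\|s_i+A_i^T\big(y^-+\rho(Ax^{(i)}-z^-)\big)+\lambda\nabla_iv_j(x^{(i)})+x_i-x_i^-\big\|\le\eps .
\]
By (a) and $y^-=\nabla h(z^-)$, the vector multiplied by $A_i^T$ is within $C\eps$ of $\nabla h(Ax)$. In both modes $\nabla v_j$ is $(C/\kappa)$-Lipschitz on $K$. Hence
\[
\lambda\|\nabla v_j(x^{(i)})-\nabla v_j(x)\|\le\mu^{-1}(C/\kappa)\,\eps\mu\kappa=C\eps ,
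\]
which proves (b).

For (c), compare the chosen pair $(x_n,\lambda)$ with $(x_n,\lambda')$ in the update of block $n$. The costs of moving are equal, and they cancel. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:top}]
Consider the end of any phase. The vectors $s_i$ and $\nabla h(Ax)$ are bounded by constants of the data. So Lemma~\ref{lem:end}(b) gives $\|\nabla v_j(x)\|\le C/\lambda$.

For large $q$ there are $x'\in K$ and $\zeta\in\partial v(x')$ with
\[
\|x-x'\|+\|\zeta-\nabla v_j(x)\|\le C\mu^2\le C\lambda^{-2}.
\]
In plain mode take $x'=x$. In averaged mode apply Lemmas~\ref{lem:avg} and~\ref{lem:near}, the latter with $g=0$, and require $q\omega\ge2$. In either case,
\[
\|\zeta\|\le C/\lambda,\qquad |v_j(x)-v(x')|\le C\lambda^{-2}.
\]
Lemma~\ref{lem:bound} then gives $v(x')\le C/\lambda\le C2^{-q}$, which is at most $\bar v$ for large $q$. By (F2), $v(x')\le C\lambda^{-1/\alpha}$. With $\theta=1/\alpha-1\in(0,1]$, we obtain
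\[
\lambda v_j(x)\le C\lambda^{-\theta}.
\]

Suppose that $\lambda<1/\mu$. Then $2\lambda\in\Lambda_j$. Use Lemma~\ref{lem:end}(c) with $\lambda'=2\lambda$, together with $\eta\le1/\lambda$:
\[
\frac{\lambda^{-1/q}}{2q}\le(1-2^{-1/q})\lambda^{-1/q}\le\lambda v_j(x)+\eta\le C\lambda^{-\theta}.
\]
If $q>1/\theta$, then $\lambda\ge2^q$ implies $2^{\theta q-1}\le2Cq$. This is false for all $q$ beyond a threshold that depends only on the data. \qed
\end{proof}

\section{Proofs of Theorems \ref{thm:res}--\ref{thm:free}}
Let $m_j$ be the merit at the end of phase $j$ of the last run. By Lemmas~\ref{lem:descent} and~\ref{lem:bound}, $m_j$ decreases to a finite limit $m_\infty$.

\begin{proof}[of Theorem~\ref{thm:res}]
Lemma~\ref{lem:end}(a) gives $Ax^j-z^j\to0$. At an output $\lambda=1/\mu_j$, so $v(x^j)\le\Delta\mu_j$. Lemma~\ref{lem:end}(c) with $\lambda'=\lambda/2$ gives
\[
\lambda v_j(x^j)\le2(2\mu_j)^{1/q}+2\eta_j\to0 .
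\]
By \eqref{eq:merit}, \eqref{eq:sand} and Lemma~\ref{lem:avg}, $m_j-\Phi(x^j)\to0$. Hence $\Phi(x^j)\to m_\infty$.

The squared steps are summable by Lemma~\ref{lem:descent}. Their running minimum is therefore nonincreasing and summable, so it is $o(1/k)$. \qed
\end{proof}

\begin{proof}[of Theorems~\ref{thm:nash} and~\ref{thm:rate}]
\emph{The residual.} The function $\varphi$ is finite, nonnegative, concave and upper semicontinuous on $[0,\infty)$, and $\varphi(0)=0$. It is therefore continuous. So is $R$, since its maximum is taken over a fixed compact set of displacements.

Suppose $R(x)=0$. Then $x\in X$. Let $u\in X_i(x)$ and $u_t=x_i+t(u-x_i)$. The section is convex, so $v(u_t,x_{-i})=0$ for $t\in[0,1]$. For small $t>0$,
\[
-\tfrac\tau2t^2\|u-x_i\|^2\le\Phi(u_t,x_{-i})-\Phi(x)\le t\big(\Phi(u,x_{-i})-\Phi(x)\big).
\]
Dividing by $t$ and letting $t\to0$ shows that $x$ is a Nash point.

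\emph{The bound at an output.} Let $x$ be an output of phase $j$ in any run, so that $\lambda=1/\mu$ and $q\le q_0$. Fix $i$, a point $u$ with $\|u-x_i\|\le1$, and $\lambda'\in\Lambda_j$. Put $w=(u,x_{-i})$ and $\tilde w=(u,x^{(i)}_{-i})$. Optimality in \eqref{eq:block} gives
\[
M_j(x^{(i)},z^-,y^-,\lambda)\le M_j(\tilde w,z^-,y^-,\lambda')+\eps\|u-x_i^-\|+\tfrac12\|u-x_i^-\|^2+\eta .
\]
By \eqref{eq:low} and Lemma~\ref{lem:end}(a), the left side is at least $\Phi(x)+\mu^{1/q}-C\eps$. For the right side, note that $\|w-\tilde w\|\le\eps\mu$, $\delta\le\eps\mu$ and $\lambda'\le1/\mu$. Lemma~\ref{lem:avg}, applied on an enlargement of $K$, and Lemma~\ref{lem:end}(a) give
\begin{align*}
f_j(\tilde w)+\lambda'v_j(\tilde w)&\le f(w)+\lambda'v(w)+C\eps,\\
\|A\tilde w-z^-\|&\le\|A\|\,\|u-x_i\|+C\eps .
\end{align*}
Together with \eqref{eq:sand}, these estimates yield
\begin{equation}\label{eq:key}
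\Phi(x)+\mu^{1/q}\le\Phi(w)+\lambda'v(w)+(\lambda')^{-1/q}+\tfrac\tau2\|u-x_i\|^2+C\eps .
\end{equation}
For an integer $r\ge q_0$, choose $\lambda'=\min\{2^r,1/\mu\}\in\Lambda_j$. Then
\[
\lambda'v(w)+(\lambda')^{-1/q}\le2^rv(w)+2^{-r/q_0}+\mu^{1/q}.
\]
Substitute this in \eqref{eq:key}, cancel $\mu^{1/q}$, and take the infimum over $r$. The bracket in the definition of $R$ is then at most $C\eps$. Since $v(x)\le\Delta\mu$, we get $R(x)\le C\eps_j$.

The outputs lie in $K$ and $R$ is continuous. So every limit point is a zero of $R$, which proves Theorem~\ref{thm:nash}.

\emph{The count.} In plain mode with $b_j\equiv1$, we have $\eta_j=2^{-q}8^{-j}$. Each run either produces an output of phase $j$ or is restarted by the end of that phase. By Lemmas~\ref{lem:bound} and~\ref{lem:top}, the first such output appears within $q_0(j+2^{q_0}\Delta8^j)$ sweeps. Each sweep solves at most $n(j+1)+1$ convex problems. Taking $j=\lceil\log_2(C/\eps)\rceil$ for the target accuracy $\eps$ proves Theorem~\ref{thm:rate}. \qed
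\end{proof}

\begin{proof}[of Theorem~\ref{thm:whole}]
Let $\omega$ be the exponent of Lemma~\ref{lem:near} for the pair $(f,v)$. Consider an output $x=x^j$ with $b_j\ge2/\omega$. We claim that there is $x'\in K$ with
\begin{equation}\label{eq:crit}
\|x-x'\|\le C\mu^2,\qquad e(x',\mu)\le C\eps .
\end{equation}

In plain mode take $x'=x$. The subgradients in Lemma~\ref{lem:end}(b) have the form $s_i=\nabla_ig(x^{(i)})+\xi_i$ with $\xi_i\in\partial r_i(x_i)$. Hence $(s_1,\dots,s_n)$ is within $C\eps$ of $\partial f(x)$, and \eqref{eq:crit} follows.

In averaged mode, $s_i=\nabla_if_j(x^{(i)})$ is within $C\eps$ of $\nabla_if_j(x)$, by Lemmas~\ref{lem:avg} and~\ref{lem:end}(a). Thus
\[
\|\nabla f_j(x)+A^T\nabla h(Ax)+\nabla v_j(x)/\mu\|\le C\eps .
\]
Apply Lemma~\ref{lem:near} to these two gradients. Its error is $C\delta^\omega\le C\mu^2$, which is at most $C\eps$ even after division by $\mu$. This proves \eqref{eq:crit}.

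By \eqref{eq:crit}, \eqref{eq:sand} and Lemmas~\ref{lem:avg} and~\ref{lem:end}(a),
\[
|m_j-E(x',\mu)|\le C\mu+\mu^{1/q}.
\]
In particular, $E(x',\mu)$ lies in a compact interval that depends only on the data. Lemma~\ref{lem:values} gives
\[
\dist(m_j,\mathcal C)\le C\big(\eps_j^{1+\gamma}+\mu_j^\gamma+\mu_j^{1/q}\big).
\]
Set $\bar b=2\max\{1/\omega,1/\gamma,q_0\}$. Since $\mu_j\le\eps_j^{b_j}$, the right side is at most $C\eps_j^{1+\gamma}$ when $b_j\ge\bar b$.

It follows that $m_\infty\in\mathcal C$. Because $\mathcal C$ is finite, $m_\infty$ is the element of $\mathcal C$ nearest to $m_j$ for all large $j$. Therefore $m_j-m_\infty\le C\eps_j^{1+\gamma}$ for all large $j$. By Lemma~\ref{lem:descent}, the total length of the sweeps in phase $j+1$ is at most
\[
\frac{m_j-m_\infty}{\eps_{j+1}}\le C2^{-\gamma j}.
\]
These bounds are summable, so $x^{[k]}$ has finite length and converges. Its limit $x^*$ is a Nash point by Theorem~\ref{thm:nash}. Along the sweeps, $\|Ax-z\|\le\|z-z^-\|/2\to0$ and $y=\nabla h(z)$. This proves (a).

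If $b_j$ is constant, then $1/\eta_j=O(2^{Dj})$ for some $D>0$. By Lemma~\ref{lem:bound}, a sweep $k$ in phase $j$ satisfies $k=O(2^{Dj})$. The length remaining after it is $O(2^{-\gamma j})$. This proves (b) with $\nu=\gamma/D$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:free}]
Each $P_m$ is coercive, so the block minimizers exist. Since $x^0\in S_{k-1}$, we have $P_1(x^{k,m})\le P_m(x^{k,m})\le\Phi(x^0)$. This gives compactness.

Let $\pi_m$ be the infimum of $P_m$ over $\bigcup_kS_k$. Then $P_m(\bar x^m)=\pi_m$, and $\pi_m$ increases to some $\pi\le\Phi(x^0)$. Hence $v(\bar x^m)\le(\pi-\inf\Phi)/m$ and $\Phi(\bar x^m)\le\pi$. So a limit point $x^*$ of $(\bar x^m)$ lies in $X$ and satisfies $\Phi(x^*)\le\pi$.

Let $u\in X_i(x^*)$. For $m'\le m\le k$, the point added in round $k$ shows that
\[
\pi_{m'}\le P_{m'}(u,x^{k,m}_{-i}).
\]
Fix $m'$. Let $k\to\infty$ and then $m\to\infty$ along the relevant subsequences. This gives $\pi_{m'}\le P_{m'}(u,x^*_{-i})=\Phi(u,x^*_{-i})$. Letting $m'\to\infty$ yields $\Phi(x^*)\le\pi\le\Phi(u,x^*_{-i})$. \qed
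\end{proof}

\section{Proofs for the Examples and Applications}
\begin{proof}[of Proposition~\ref{prop:obs}]
(a) The set $X$ is the union of the wedge $W=\{x_2>0,\ x_2/2\le x_1\le2x_2\}$ and the ray $\{x_2=0,\ x_1\le0\}$. A Nash point in $W$ would need both $x_1=x_2/2$ and $x_2=x_1/2$, which is impossible. On the ray, the first section is $(-\infty,0]$ and the second is $\{0\}$. So $(-1,0)$ is the only Nash point.

Both coordinates are positive on $W$, and neither is positive on the ray. A feasible change of one coordinate therefore cannot leave $W$.

(b) Let $t\in(0,1)$ solve $\lambda t^3=1-t$. The penalized function is multi-convex and its gradient vanishes at $(t,-t)$, so this is a Nash point. As $\lambda\to\infty$ it tends to the origin. The feasible move from the origin to $(1,0)$ lowers $\Phi$. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor}]
By Theorems~\ref{thm:nash} and~\ref{thm:whole}, it suffices to show that a Nash point $\beta^*$ of \eqref{eq:sign} is a local minimizer. Let $\beta$ be feasible and so close to $\beta^*$ that $\beta_t\beta_t^*>0$ whenever $\beta_t^*\ne0$.

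Replacing the single coordinate $\beta_s^*$ by $\beta_s$ keeps $\beta^*$ feasible. Indeed, for an edge $\{s,t\}$, either $\beta_t^*=0$, or $\sigma_{st}\beta_s\beta_t^*$ has the same sign as $\sigma_{st}\beta_s\beta_t\ge0$. The whole segment of this move is feasible, so the directional derivative of the objective along it is nonnegative. Convexity of $r_s$ then gives
\[
\nabla_s\ell(\beta^*)(\beta_s-\beta_s^*)+r_s(\beta_s)-r_s(\beta_s^*)\ge0 .
\]
Summing over $s$ and using convexity of $\ell$ shows that the objective at $\beta$ is at least its value at $\beta^*$. \qed
\end{proof}
\end{document}
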